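# A short proof of the Surprising Overshoot theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why does counting meta-predictions reveal an unknown probability? Peker (2023) answers this question for an infinite population of truthful Bayesian agents, whose predictions are linear in a shared signal and equally precise private signals. If some agent predicts the true probability, the share of meta-predictions above the average prediction locates that prediction. Moreover, for a fixed true probability and signal structure, the "overshoot surprise" weakly increases with the bias of the average and vanishes when there is no bias. This paper gives a shorter proof of these results. An agent's error about the average is a fixed positive multiple of her error about the probability. This identity gives everything except monotonicity, which follows from one comparison of weights. The same proof covers mixed crowds in which experts and non-experts both have positive shares.

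**Keywords:** Wisdom of Crowds, Meta-predictions, Shared Information, Quantiles

## 1 Introduction

Averaging many forecasts removes idiosyncratic errors, but an error in the evidence that everyone has seen survives. One remedy is to ask forecasters what they expect others to say. Prelec et al. (2017) use such reports to select the answer to a multiple-choice question. Palley and Soll (2019) elicit a *meta-prediction*, an estimate of the others' average prediction, and use it to pivot the average away from shared information.

The Surprising Overshoot (SO) algorithm of Peker (2023) uses meta-predictions to choose a quantile of the predictions. Its main justification is his Theorem 4: in an infinite population, the chosen quantile equals the true probability whenever some agent predicts that probability. His Theorems 2 and 3 relate the bias of the average to the *overshoot surprise*, which is the share of meta-predictions above the average minus the share of predictions above it.[^1]

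This paper proves all three theorems, in the same linear model with truthful reports, from one observation. The average prediction is a positive multiple of the unknown probability plus a number that every agent knows. An agent therefore overestimates the average exactly when she overestimates the probability. The proof needs no formula for meta-predictions in terms of private signals, no signal thresholds, and no separate treatment of upward and downward bias. It also applies directly to crowds with positive shares of experts and non-experts, where the original argument needs a correction.

The ingredients have clear precedents. The model and the linearity of meta-predictions are due to Palley and Soll (2019), and Lemma 1 below is an individual-level form of their pivoting formula. Chen et al. (2021) obtain meta-predictions by taking expectations of the state-dependent population average, and I use the same device. The sign comparison implied by Lemma 1 is the population form of Peker's Lemma 2. My contribution is the shorter route to the theorems, including a direct monotonicity argument. The original proof is the only other one I know. Rilling (2024) restates Theorem 4 without reproving it.

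Section 2 sets up the model and Section 3 states the results. Section 4 compares the two proofs, and Section 5 concludes. Appendix A contains the complete proofs, and Appendix B discusses mixed crowds.

[^1]: References to Peker's numbered results and appendices follow the July 2022 manuscript, which I have not compared with the journal version. His Theorem 1 is a separate statement about incentives for truthful reporting. As in his subsequent analysis, truthfulness is assumed here.

## 2 The Framework

An event has unknown probability $\theta$. All agents know a shared signal $s$, which summarizes their prior and the public evidence and is worth $m>0$ observations. An *expert* $i$ also sees a private signal $t_i$, the mean of $\ell\ge1$ independent Bernoulli$(\theta)$ draws. Given $\theta$, private signals are independent of each other and of $s$. Write $E_i$ for expectation given agent $i$'s information and put $\omega=\ell/(m+\ell)\in(0,1)$. The model assumes linear posterior expectations, as under a Beta prior, so truthful *predictions* are

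$$
x_i=E_i[\theta]=\begin{cases}(1-\omega)s+\omega t_i&\text{for an expert,}\\ s&\text{for a non-expert.}\end{cases}\tag{1}
$$

The signal structure and the composition of the crowd are common knowledge. As the number of agents $N$ grows, the share of experts tends to $\alpha$. Either everyone is an expert ($\alpha=1$, Peker's main model) or the crowd is mixed ($0<\alpha<1$). By the strong law of large numbers, the average prediction tends to

$$
\bar x=(1-\lambda)s+\lambda\theta,\qquad\text{where }\lambda=\alpha\omega\in(0,\omega].\tag{2}
$$

The *bias* of the average is $\bar x-\theta$. The sample average is consistent exactly when the bias is zero.

A truthful *meta-prediction* is the agent's expectation of the others' average prediction. In the infinite population it is

$$
z_i=E_i[\bar x].
$$

When everyone is an expert, this is also the exact report for every $N\ge2$, because each other agent's prediction has mean $\bar x$ given $(\theta,s,t_i)$. In a mixed crowd it is the limit of the finite-$N$ reports, by bounded convergence.

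There are finitely many types of agent: one for each value of $t_i$, and the non-experts. Almost surely, every type that occurs has a positive limiting share, and these shares do not depend on $s$. All statements below are made on this probability-one event.

Thus the set $X$ of predictions is finite, and their population distribution function $F$ jumps exactly at the points of $X$. The quantile function is $Q(q)=\min\{x\in X:F(x)\ge q\}$.

**Definition 1** (Peker, 2023). *The overshoot rates are*

$$
p_x=\lim_{N\to\infty}\frac1N\sum_{i=1}^N\mathbf 1(x_i>\bar x),\qquad p_z=\lim_{N\to\infty}\frac1N\sum_{i=1}^N\mathbf 1(z_i>\bar x).
$$

*The overshoot surprise is $\Delta p=p_z-p_x$. The target of the SO algorithm is $Q(1-p_z)$.*

## 3 The Surprising Overshoot theorems

The assumptions of Section 2 are in force throughout. Section 3.1 relates an agent's two errors, and Sections 3.2 and 3.3 draw the consequences.

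### 3.1 Errors in predictions and meta-predictions

**Lemma 1 (Proportional errors).** *Every agent, expert or not, satisfies*

$$
z_i-\bar x=\lambda(x_i-\theta).\tag{3}
$$

*Consequently, $1-p_z=F(\theta)$.*

The only unknown in Equation 2 is $\theta$, so it is the only thing an agent can get wrong when she forecasts $\bar x$. An analyst cannot see which agents overestimate $\theta$, but can see which agents overestimate $\bar x$. They are the same agents.

### 3.2 Overshoot surprise and the bias of the average

**Theorem 1** (Peker, 2023, Theorems 2 and 3).

*(i) The overshoot surprise is $\Delta p=F(\bar x)-F(\theta)$. In particular, $p_z=p_x$ if $\bar x=\theta$, $p_z\ge p_x$ if $\bar x>\theta$, and $p_z\le p_x$ if $\bar x<\theta$.*

*(ii) Fix $\theta$, $m$, $\ell$ and $\alpha$, and let $s$ vary. Then $\Delta p$ is a weakly increasing function of the bias $\bar x-\theta$.*

Part (i) says that the surprise is the signed share of predictions between the truth and the average. For part (ii), picture $s$ moving upward. The truth stays where it is, each expert's prediction rises, and the average rises at least as fast. An expert can overtake the truth or be overtaken by the average, and both events increase the surprise.

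### 3.3 The target quantile

**Theorem 2** (Peker, 2023, Theorem 4). *If some prediction is at most $\theta$, then $Q(1-p_z)$ is the largest such prediction. In particular, if $x_i=\theta$ for some agent $i$, then $Q(1-p_z)=\theta$.*

Lemma 1 supplies the rank of $\theta$ among the predictions, and $Q$ converts the rank back into a prediction.

For an example, let everyone be an expert, with $m=4$, $\ell=2$, $\theta=1/2$ and $s=3/4$. The predictions $1/2$, $2/3$ and $5/6$ have shares $1/4$, $1/2$ and $1/4$, so $\bar x=2/3$. The corresponding meta-predictions are $2/3$, $13/18$ and $7/9$. Hence $p_x=1/4$, $p_z=3/4$ and $Q(1-p_z)=Q(1/4)=1/2=\theta$.

## 4 What is simpler, and is anything lost?

The original proof of Theorem 4 first computes meta-predictions from each agent's expectation of the others' private signals. It then derives an overshoot criterion in finite samples, passes to the limit and inverts $F$. Non-experts are checked afterwards. Here, one conditional expectation of Equation 2 replaces everything before the inversion, for both kinds of agent. The final inversion is the same in both proofs.

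The saving is larger for Theorem 3. The original uses two lemmas to rewrite the overshoot rates as tail frequencies of private signals, and solves for the threshold $\theta-\frac{1-\omega}{\omega}(s-\theta)$. It then examines two signs of the bias and three orderings of $\theta$ and two shared signals. Here, the sign follows because $F$ is nondecreasing, and monotonicity follows because $\lambda\le\omega$.

The qualifications in Theorem 1(ii) lose nothing. Peker's proof also holds $\theta$ fixed and establishes weak inequalities, and both features are necessary. The surprise is a step function of $s$. It is also not determined by the bias alone: changing $(\theta,s)$ to $(1/4,1/2)$ in the example above keeps the bias at $1/6$ but moves $\Delta p$ from $1/2$ to $9/16$.

For mixed crowds, Peker leaves the limiting share of experts unspecified. A positive share is needed for $p_z$ to be informative. If $\alpha=0$, then $z_i=\bar x=s$ for every agent, and $p_z=0$ whatever the value of $\theta$.

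## 5 Conclusion

In the linear model with truthful reports, the share of meta-predictions above the population average equals the share of predictions above the truth. This equality explains both the SO quantile and the sign of the overshoot surprise. For a fixed true probability and signal structure, the surprise weakly increases with the bias because the average puts at least as much weight on shared information as an expert does. Like the original theorems, these statements concern an infinite population and give no error bound for finite samples.

## Appendices

## A Proofs

### A.1 Lemma 1

By Equation 2, $\bar x-\lambda\theta=(1-\lambda)s$, a number that agent $i$ knows. It therefore equals her expectation of it:

$$
\bar x-\lambda\theta=E_i[\bar x-\lambda\theta]=z_i-\lambda x_i.
$$

This is Equation 3. Since $\lambda>0$, we have $z_i>\bar x$ exactly when $x_i>\theta$. Hence $p_z=1-F(\theta)$. ∎

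### A.2 Theorem 1

(i) Subtract $p_x=1-F(\bar x)$ from $p_z=1-F(\theta)$. The three comparisons follow because $F$ is nondecreasing.

(ii) Raise $s$ by $h>0$. The shares of the types are unchanged and the bias rises by $(1-\lambda)h>0$, so it suffices to show that $\Delta p$ does not fall. By (i), $\Delta p$ is the population average of

$$
\mathbf 1(x_i>\theta)-\mathbf 1(x_i>\bar x).
$$

For an expert, $x_i$ rises by $(1-\omega)h>0$, while $\theta$ is fixed and $\bar x$ rises by $(1-\lambda)h\ge(1-\omega)h$. So the first indicator cannot fall and the second cannot rise. For a non-expert the difference is always zero, because $x_i=s$ and $s-\bar x=\lambda(s-\theta)$. ∎

### A.3 Theorem 2

Let $x^*$ be the largest prediction not exceeding $\theta$. By Lemma 1, $1-p_z=F(\theta)=F(x^*)$. Since $F$ jumps at $x^*$, every $x<x^*$ has $F(x)<F(x^*)$. Therefore $Q(1-p_z)=x^*$. If some agent predicts $\theta$, then $x^*=\theta$. ∎

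## B The share of experts in a mixed crowd

This appendix is not needed for the proofs. It explains why Equation 2 differs from its counterpart in Peker's Appendix B.

That appendix gives the experts' mean signal weight $\omega$ in the crowd average. Since non-experts report $s$, the correct limiting weight is $\alpha\omega$, as in Palley and Soll (2019) and Rilling (2024). The difference matters for the original argument, which uses two facts: an expert overshoots exactly when $t_i>\theta$, and the share of such experts does not depend on $s$. Both can fail when $\alpha<1$.

Take $\alpha=1/2$, $m=4$, $\ell=2$ and $\theta=3/5$, and consider the experts with $t_i=1/2<\theta$. At $s=1/4$ they predict $1/3$ and overshoot $\bar x=37/120$. At $s=1/2$ they predict $1/2$ and fall below $\bar x=31/60$. No other type changes side, and $p_x$ drops from $0.42$ to $0.18$.

Appendix A uses neither fact, so Peker's conclusions hold with the corrected weight. They also hold for his formulas as printed, which correspond to setting $\lambda=\omega$: the only property of $\lambda$ used in the proofs is $0<\lambda\le\omega$.
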